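\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Probability Limits of Logit-Based IV and 2SLS]{A Short Derivation of
the Probability Limits of Logit-Based IV and Two-Stage Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Chetverikov, Hahn, Liao, and Sheng
that splits the probability limits of the logit-based IV and 2SLS estimators
into complier, always-taker, never-taker, and non-causal terms. Once a
constant is subtracted from the treatment, the weights of the three groups
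are the three values of a single conditional expectation. This calculation
delivers the numerator and the denominator together, for every
representation in the theorem. The only limit theorem we use is the strong
law of large numbers.
\end{abstract}

\maketitle

\section{Introduction}

We revisit the question of what instrumental variable (IV) estimators
estimate when the treatment $T$ and the instrument $Z$ are binary, effects
are heterogeneous, and the instrument is valid given controls $X$. The 2SLS
estimator instruments $T$ with the residual from a linear regression of $Z$
on $X$. \citet{CHLS23}, henceforth CHLS, proposed using the residual from a
logit regression instead. Their main theorem, Theorem 2.1, writes the limit
of either estimator as a weighted sum of treatment effects for compliers,
always-takers, and never-takers, plus a non-causal term. There is one such
representation for each $s\in[0,1]$, and in each of them the weights
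integrate to one. In this paper, we give a simpler proof of that theorem.

The proof starts from the identity
\[
Y=\big[sY(0)+(1-s)Y(1)\big]+\big[Y(1)-Y(0)\big]\big[T-(1-s)\big].
\]
Multiply it by the instrument residual. The first bracket produces the
non-causal term, and a unit's treatment effect is weighted by $T-(1-s)$ times
the residual. Averaging this product over the two values of $Z$ gives the
weights of all three groups. Since the residual has mean zero, shifting $T$
does not change the denominator of the IV ratio, which is therefore the mean
of these same weights.

We do not strengthen the assumptions of CHLS, and we rely on none of their
results. We also prove the convergence of the estimators, for which CHLS
refer to \citet[Theorem 2.7]{NM94} and to standard arguments. One inequality
handles both first steps and gives almost sure convergence.

The framework is that of \citet{IA94}; see \citet{SSU26} for a recent survey.
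We mention only the work nearest to ours. For 2SLS, a closely related
decomposition is Proposition 1 of \citet{BBMT22}, who also organize the
weights by compliance group and value of the controls. Its counterpart for
OLS, corresponding to $T=Z$ and $s=1$, is Problem 14.4 in \citet{D23}.
\citet{L21} used $Z-\E[Z|X]$ as an instrument and obtained an
overlap-weighted average of complier effects. Averaging a unit's realized
weight over the instrument, with potential outcomes and controls held fixed,
is the ``ex-ante weight'' argument of \citet{BH24}, who apply it with a
correctly specified mean of the instrument and the baseline $Y(0)$. We borrow
that argument. What we add is the shift of $T$, which lets it produce the
whole family of CHLS representations in one step.

Section \ref{sec:est} sets up the model, states the theorem and its
consequence for causal interpretation, and compares the two proofs. The
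regularity conditions and all proofs are collected in the Appendix.

\section{Logit-Based IV and 2SLS Estimators}\label{sec:est}

In this section, we define the two estimators and state their limits. The
observed outcome and treatment are
\[
Y=Y(1)T+Y(0)(1-T)\qquad\text{and}\qquad T=T(1)Z+T(0)(1-Z),
\]
where $Y(0),Y(1)\in\mathbb R$ and $Z,T(0),T(1)\in\{0,1\}$. One component of
the vector of controls $X\in\mathbb R^p$ equals one. We maintain conditional
independence and monotonicity.

\begin{assumption}\label{as:ci}
$Z\perp(Y(0),Y(1),T(0),T(1))\mid X$.
\end{assumption}

\begin{assumption}\label{as:mon}
$\mathbb P(T(1)\ge T(0))=1$.
\end{assumption}

By monotonicity, the group $G=(T(0),T(1))$ is almost surely $CP=(0,1)$,
$AT=(1,1)$, or $NT=(0,0)$. These are the compliers, always-takers, and
never-takers. For $g\in\mathcal G=\{CP,AT,NT\}$, write
\[
\omega_g(x)=\mathbb P(G=g|X=x),\qquad
\Delta_g(x)=\E[Y(1)-Y(0)|G=g,X=x],
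\]
with $\Delta_g(x)=0$ where $\omega_g(x)=0$. Also write $\pi(x)=\E[Z|X=x]$.

To treat the two estimators together, put
\[
L_\Lambda(t)=\log(1+e^t)\qquad\text{and}\qquad L_{2SLS}(t)=t^2/2,
\]
so that $L_\Lambda'$ is the logistic function $\Lambda$ and $L_{2SLS}'$ is
the identity. The data $(Y_i,T_i,X_i,Z_i)$, $i=1,\dots,n$, are independent
copies of $(Y,T,X,Z)$.

\begin{algorithm}[Logit-Based IV and 2SLS Estimators]
For $a\in\{\Lambda,2SLS\}$, compute in turn
\[
\widehat b_a=\arg\max_{b\in\mathbb R^p}\sum_{i=1}^n
\big(Z_iX_i^\top b-L_a(X_i^\top b)\big),\qquad
\widehat\beta_a=
\frac{\sum_{i=1}^nY_i(Z_i-L_a'(X_i^\top\widehat b_a))}
     {\sum_{i=1}^nT_i(Z_i-L_a'(X_i^\top\widehat b_a))}.
\]
\end{algorithm}

The first step is the logit regression of $Z$ on $X$ if $a=\Lambda$ and, by
completing the square, the OLS regression if $a=2SLS$. These are thus
Algorithms 2.1 and 2.2 of CHLS. The population version of the first step is
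\[
b_a=\arg\max_{b\in\mathbb R^p}\E[ZX^\top b-L_a(X^\top b)],\qquad
h_a(x)=L_a'(x^\top b_a).
\]
Given $a$ and $s\in[0,1]$, which we suppress in the notation, define
\begin{equation}\label{eq:k}
\begin{aligned}
k_{CP}(x)&=s\,\pi(x)(1-h_a(x))+(1-s)(1-\pi(x))h_a(x),\\
k_{AT}(x)&=s\,(\pi(x)-h_a(x)),\\
k_{NT}(x)&=(1-s)(h_a(x)-\pi(x)).
\end{aligned}
\end{equation}

\begin{theorem}[CHLS, Theorem 2.1]\label{thm:main}
Let Assumptions \ref{as:ci} and \ref{as:mon} and the regularity conditions in
Appendix \ref{app:reg} hold. For every $s\in[0,1]$ and
$a\in\{\Lambda,2SLS\}$, the estimator $\widehat\beta_a$ converges almost
surely, and hence in probability, to
\begin{equation}\label{eq:beta}
\begin{aligned}
\beta_a&=\sum_{g\in\mathcal G}
\frac{\E[\Delta_g(X)\omega_g(X)k_g(X)]}{\E[T(Z-h_a(X))]}\\
&\qquad+\frac{\E\big[\E[sY(0)+(1-s)Y(1)|X]\,(\pi(X)-h_a(X))\big]}
{\E[T(Z-h_a(X))]},
\end{aligned}
\end{equation}
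and
\begin{equation}\label{eq:den}
\E[T(Z-h_a(X))]=\sum_{g\in\mathcal G}\E[\omega_g(X)k_g(X)].
\end{equation}
\end{theorem}

Multiplying out gives $k_{CP}=s\pi+(1-s)h_a-h_a\pi$, so \eqref{eq:beta} and
\eqref{eq:den} are, term by term, formulas (6)--(10) of CHLS.\footnote{All
references to numbered statements and formulas in CHLS are to the version of
February 2026.} The unexpanded form \eqref{eq:k} is the one our proof
produces. It shows at sight that $k_{CP}\ge0$ wherever $0\le h_a\le1$, which
is everywhere for the logit fit but not necessarily for the linear fit.

CHLS also give conditions under which only the compliers remain. These
results follow from the same calculation.

\begin{corollary}[CHLS, Corollaries 2.1, 2.3, and 2.4]\label{cor:main}
In the setting of Theorem \ref{thm:main}, fix $s$ and $a$ and put
$T_s=sT(0)+(1-s)T(1)$. Assume that, almost surely, either
\begin{enumerate}
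\item[(i)] both $\E[Y(0)+(Y(1)-Y(0))T_s|X]$ and $\E[T_s|X]$ are linear in
$X$, or
\item[(ii)] $\pi(X)=h_a(X)$.
\end{enumerate}
Then
\[
\beta_a=\frac{\E[\Delta_{CP}(X)\omega_{CP}(X)k_{CP}(X)]}
{\E[\omega_{CP}(X)k_{CP}(X)]}.
\]
In particular, for $a=\Lambda$ the limit is a convex combination of complier
effects.
\end{corollary}

Case (i) is their Corollary 2.3, and taking $s=1$ in it gives their Corollary
2.1. In case (ii) we have $k_{CP}=\pi(1-\pi)$, which gives their Corollary
2.4.

\begin{remark}
The original proof of Theorem \ref{thm:main} is elementary, and the gain here
lies in how little has to be computed. CHLS expand $Y$ into three summands
for $s=1$, expand it into three others for $s=0$, and expand $T$ into two.
They evaluate the eight resulting expectations separately, with the help of a
lemma containing three identities. They then mix the two formulas for the
numerator, and add a multiple of a further identity to bring the denominator
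into matching form. Below, all of this is replaced by the identity
\eqref{eq:shift} and the conditional expectation \eqref{eq:weight}. This also
explains why the same functions $k_g$ occur in \eqref{eq:beta} and
\eqref{eq:den}: both come from one random variable, $(T-1+s)(Z-h_a(X))$.
\qed
\end{remark}

\appendix

\section{Regularity Conditions}\label{app:reg}

Theorem \ref{thm:main} and Corollary \ref{cor:main} rest on the following
conditions, for the value of $a$ under consideration.

\begin{assumption}\label{as:reg}
(i) $\E[Y^2]<\infty$; (ii) $\E[\|X\|^2]<\infty$; (iii) the maximizer $b_a$
exists and $\E[XX^\top]$ is non-singular; (iv) $\E[T(Z-h_a(X))]\ne0$.
\end{assumption}

This is Assumption A.1 of CHLS. In (iii), they take the existence of the
maximizers as given and require $\E[\Lambda'(X^\top b_\Lambda)XX^\top]$ to be
non-singular, which is equivalent because $0<\Lambda'\le1$.

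As is implicit in CHLS, the conditional and unconditional expectations
written in \eqref{eq:beta} are understood to exist and be finite, since the
formula has no meaning otherwise. Square integrability of $Y(0)$ and $Y(1)$
is sufficient for this, but we do not assume it.

\section{Proofs for Section \ref{sec:est}}

From now on, we fix $a$ and $s$ and abbreviate $\pi=\pi(X)$, $h=h_a(X)$, and
$R=Z-h$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:lln} below, $\E[R]=0$ and
$\widehat\beta_a\to\E[YR]/\E[TR]$ almost surely. Put
\[
\tau=Y(1)-Y(0),\qquad Y_s=sY(0)+(1-s)Y(1),\qquad D=T-(1-s).
\]
Since $D=s$ for the treated and $D=s-1$ for the untreated,
\begin{equation}\label{eq:shift}
Y=Y_s+\tau D.
\end{equation}

Condition on $U=(X,Y(0),Y(1),T(0),T(1))$, so that only $Z$ remains random. By
Assumption \ref{as:ci}, $Z=1$ with conditional probability $\pi$, and so
$\E[R|U]=\pi-h$. Always-takers have $D=s$, never-takers have $D=s-1$, and
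compliers have $T=Z$. By Assumption \ref{as:mon} there is no other case.
Hence
\begin{equation}\label{eq:weight}
\E[DR|U]=\left\{\begin{array}{ll}
s(\pi-h)&\text{if }G=AT\\
(s-1)(\pi-h)&\text{if }G=NT\\
\pi\, s(1-h)+(1-\pi)(s-1)(-h)&\text{if }G=CP
\end{array}\right\}=k_G(X).
\end{equation}
From \eqref{eq:shift} and from $\E[R]=0$, respectively, we get
\begin{equation}\label{eq:both}
\E[YR|U]=\tau k_G(X)+Y_s(\pi-h),\qquad \E[TR]=\E[DR]=\E[k_G(X)].
\end{equation}
By the definitions of $\Delta_g$ and $\omega_g$, the means of $\tau k_G(X)$
and $k_G(X)$ given $X$ are $\sum_g\Delta_g(X)\omega_g(X)k_g(X)$ and
$\sum_g\omega_g(X)k_g(X)$. Averaging first given $X$ and then over $X$
therefore turns \eqref{eq:both} into \eqref{eq:beta} and \eqref{eq:den}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The variable $T_s-(1-s)$ equals $0$, $s$, and $s-1$ on the groups $CP$, $AT$,
and $NT$, so
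\[
k_G(X)=\mathbf 1\{G=CP\}k_{CP}(X)+(T_s-1+s)(\pi-h).
\]
Insert this in \eqref{eq:weight} and \eqref{eq:both}. As
$Y_s=Y(0)+(1-s)\tau$ and $T=D+1-s$, we obtain
\begin{align*}
\E[YR|U]&=\tau\,\mathbf 1\{G=CP\}k_{CP}(X)+(Y(0)+\tau T_s)(\pi-h),\\
\E[TR|U]&=\mathbf 1\{G=CP\}k_{CP}(X)+T_s(\pi-h).
\end{align*}
In case (ii), the last term of each line is zero. In case (i), its mean given
$X$ has the form $c^\top X(\pi-h)$ for a constant vector $c$, and
$\E[X(\pi-h)]=\E[XR]=0$ by Lemma \ref{lem:lln}. Taking expectations and
dividing gives the formula. For $a=\Lambda$ we have $k_{CP}\ge0$, so the
non-zero denominator is positive and the combination is convex.
\end{proof}

\section{Auxiliary Lemma}

The lemma concerns only observed variables. Its proof is the familiar
localization argument for concave criteria, as in \citet{FK85} and
\citet{HP93}. We write it out to keep the paper self-contained.

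\begin{lemma}\label{lem:lln}
Under Assumption \ref{as:reg}, $\E[XR]=0$, and in particular $\E[R]=0$.
Almost surely, $\widehat\beta_a$ is well defined for all large $n$ and
converges to $\E[YR]/\E[TR]$.
\end{lemma}

\begin{proof}
Write $L=L_a$, and note that $L''$ is continuous with values in $(0,1]$.
Since $|L'(t)|\le1+|t|$ and $\E[\|X\|^2]<\infty$, the population criterion
can be differentiated under the expectation. Its first-order condition at
$b_a$ is $\E[XR]=0$, and the constant component of $X$ gives $\E[R]=0$.

Let $\E_n$ denote the sample mean, and put
\[
Q_n(b)=\E_n[ZX^\top b-L(X^\top b)],\qquad
m(x)=\min_{\|v\|\le1}L''(x^\top(b_a+v))\in(0,1].
\]
The matrix $\E[m(X)XX^\top]$ is positive definite because $m>0$ and
$\E[XX^\top]$ is non-singular. All limits below hold almost surely. By the
strong law, $\nabla Q_n(b_a)=\E_n[XR]\to0$, and the smallest eigenvalue
$\lambda_n$ of $\E_n[m(X)XX^\top]$ has a positive limit. Let $v_n$ maximize
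$Q_n(b_a+v)$ over the ball $\|v\|\le1$. By Taylor's theorem,
\[
0\le Q_n(b_a+v_n)-Q_n(b_a)
\le\|\E_n[XR]\|\,\|v_n\|-\tfrac12\lambda_n\|v_n\|^2,
\]
so $v_n\to0$. For large $n$, then, $v_n$ is interior to the ball, and $Q_n$
is strictly concave because $\lambda_n>0$ forces the $X_i$ to span
$\mathbb R^p$. Thus $\widehat b_a=b_a+v_n$ is the unique global maximizer of
$Q_n$.

Finally, let $V$ be $Y$ or $T$. Both $VR$ and $|V|\,\|X\|$ are integrable by
the Cauchy--Schwarz inequality. As $L'$ is $1$-Lipschitz, the strong law
gives
\[
\big|\E_n[V(Z-L'(X^\top\widehat b_a))]-\E_n[VR]\big|
\le\|v_n\|\,\E_n[|V|\,\|X\|]\to0
\]
and $\E_n[VR]\to\E[VR]$. Since $\E[TR]\neq0$, the ratio converges as claimed.
\end{proof}

\end{document}
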